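\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\locus}[2]{\mathcal Z_{#1,#2}}
\newcommand{\Aquad}[1]{\mathcal A_{\mathrm{quad},#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{sublemma}{Sublemma}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
We determine, up to constants in the exponent, how many connected components a Lie bracket rank-drop locus of a shallow neural control system can have. For a fixed number $m\ge2$ of Hopfield vector fields with $d$ neurons, and bracket depth at most $k$, the answer is $\min\{d,\,k+m^{2k}/d\}^{\Theta(d)}$ for all $k\ge4$. The growth becomes factorial just past depth $\frac12\log_m d$ and then stops. The lower bounds limit any improvement of a recent estimate of Gharesifard. The upper bound at large depth comes from a depth-free estimate for arbitrary Pfaffian vector fields.
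\end{abstract}

\title[]{On the Growth of Neural Network Rank-Drop Loci}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A control system with vector fields $X_1,\dots,X_m$ on $V\subset\R^d$ can move along their Lie brackets as well as along the fields themselves. Write $\Delta^k(z)$ for the span at $z$ of the brackets of length at most $k$. The states at which these supply few directions form the \emph{rank-drop loci}
\[
\locus{k}{\rho}=\{z\in V:\ \dim\Delta^k(z)\le\rho\}.
\]
Gharesifard~\cite[Theorem~3.3]{G} bounded their total Betti number, uniformly in the weights, when the fields are given by neural networks with a Riccati-type activation. The bound has the form
\begin{equation}\label{eq:G}
2^{R(R-1)/2}\,(s_{k,\rho})^d\,C_V\,\big(d\beta_k+\min\{d,R\}\alpha_k\big)^{d+R}.
\end{equation}
Here $R$ is proportional to the number of neurons, $\alpha_k$ and $\beta_k$ are degrees, and $s_{k,\rho}$ is a number of minors, which grows exponentially with $k$. We ask how much of this growth really occurs.

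For decision regions there are constructions to set against the upper bounds~\cite{BS,EG,LL}, and they are at most exponential in the number of neurons. Khovanskii's theorem, on which \eqref{eq:G} rests, is sharp in its degree parameters when the dimension and chain length are fixed~\cite{Bick}. For rank-drop loci, earlier work concerns the depth at which they stabilize~\cite{Gab,SKB}. We know of no lower bounds on their topology in the neural setting.

We show that these loci can have factorially many components, already for the simplest networks and at logarithmic bracket depth. For Hopfield systems with $d$ neurons, the maximal number of components over depths at most $k$ is
\begin{equation}\label{eq:answer}
\min\{d,\ k+m^{2k}/d\}^{\Theta(d)}.
\end{equation}
So \eqref{eq:G} cannot be replaced by $C^{d+R}$ with an absolute constant $C$. To show that the examples are optimal, we also prove that, for connected components and arbitrary architectures, $k$ can be removed from \eqref{eq:G} altogether, while the last factor keeps a polynomial base and a linear exponent.

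The main construction encodes a low-rank matrix completion problem in the brackets of length $k$. Its real solutions come from the theorem of Mukhin, Tarasov and Varchenko in real Schubert calculus~\cite{MTV1,MTV2}. The depth-free bound rests on showing that every irreducible component of every complexified locus is visible in the blow-up of one ideal built from short brackets. Blow-ups are used in this way for the Nullstellensatz in~\cite{EL}. The principle that a few Lie derivatives control all the others comes from the multiplicity estimates in~\cite{Gab,Bin}.

\section{Neural Network Rank-Drop Loci: A Counting Problem}

Throughout, $V$ is either $\R^d$ or a bounded open box, and $b_0$ is the number of connected components. As in~\cite{G}, a nondecreasing $\sigma:\R\to\R$ belongs to $\Aquad r$ if $\zeta=\sigma^{(r)}$ satisfies
\begin{equation}\label{eq:riccati}
\zeta'=a_0+a_1\zeta+a_2\zeta^2,\qquad a_2\ne0.
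\end{equation}
We assume that this holds on all of $\R$ and that $\sigma$ is not a polynomial. Then $\zeta$ is a nonconstant solution of an autonomous equation, so $\zeta'$ never vanishes. The logistic function and $\tanh$ have $r=0$, and softplus has $r=1$. We write $\Sigma$ for $\sigma$ applied coordinatewise.

\begin{definition}
A \emph{Hopfield system} is a family of vector fields
\[
X_i(z)=c_i+C_i\,\Sigma\big(W^{(1)}z+b^{(1)}\big),\qquad i=1,\dots,m,
\]
on $V=(-1,1)^d$, where $c_i,b^{(1)}\in\R^d$, $C_i\in\R^{d\times d}$, and $W^{(1)}$ is diagonal and invertible.
\end{definition}

All coefficients of such a system are outputs of one hidden layer with $d$ neurons. Any other bounded box can be rescaled to the cube. Adding zero fields, or coordinates in which no field moves, does not change $b_0(\locus k\rho)$.

\smallskip
\noindent{\bf Problem Statement:} Let $\mathsf H_m(d,k)$ be the maximum of $b_0(\locus{k'}{\rho})$ over all Hopfield systems of $m$ fields in dimension $d$, all $\rho$, and all $k'\le k$. How does $\mathsf H_m(d,k)$ grow with $d$ and $k$?
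\smallskip

In the coordinates $y=\Sigma(W^{(1)}z+b^{(1)})$, every superlevel set of a coefficient is convex. Any topology that we find is therefore created by the brackets and the rank condition.

\section{Main Results}

The first example is elementary and can be computed exactly.

\begin{proposition}\label{prop:simple}
Let $\sigma\in\Aquad r$, let $a,h\ge1$, and put $N=a+h$ and $d=2N$. There are two vector fields, with at most one neuron in each coefficient and $N$ neurons in all, such that
\[
b_0(\locus{k}{h+1})=h^a\qquad\text{for every }k\ge h+r+2.
\]
They can be chosen either to form a Hopfield system or to have $V=\R^d$.
\end{proposition}

With $h=\lceil N/\log N\rceil$ this gives $N^{(1-o(1))N}$ components. They persist for all larger $k$, so the count also applies to the locus defined by the full Lie algebra. At a given depth $k$, however, the example yields only $k^{O(d)}$ components. It uses about $k$ of the exponentially many available brackets. The next result uses all of them.

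\begin{theorem}\label{thm:lower}
Let $\sigma\in\Aquad r$, $m,k\ge2$, $j\ge1$ and $d\ge2m^k+j^2$. There are a Hopfield system of $m$ fields in dimension $d$ and a rank $\rho$ such that
\[
b_0(\locus k\rho)\ \ge\ \Big(\frac{s}{16}\Big)^{j^2},
\qquad s:=\min\Big\{\sqrt j,\ \frac{m^k}{72kj}\Big\}.
\]
\end{theorem}

For instance, two fields produce $d^{(1/4-o(1))d}$ components at depth $k=\lceil0.8\log_2d\rceil$. Both lower bounds apply equally to the total Betti number.

\subsection{Matching Upper Bounds}
Pfaffian chains are recalled in Subsection~\ref{sec:prelim}.

\begin{theorem}\label{thm:upper}
Suppose that the coefficients of $X_1,\dots,X_m$ are Pfaffian of degree $\beta\ge1$ with respect to one chain on $\R^d$ of length $R$ and degree $\alpha$. Put $n=d+R+1$ and $q=\alpha+\beta$. Then, for all $m$, $k$ and $\rho$,
\[
b_0(\locus k\rho)\ \le\ 2^{R(R-1)/2}\,(2nq)^{14n}.
\]
\end{theorem}

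For networks of depth $L$ with $N$ neurons in all, one may take $R=(r+2)N$ and $q=2L+2$, by~\cite[Proposition~4.5]{G}. Polynomial fields are the case $R=\alpha=0$.

Some depth-free bound already follows from Gabrielov's estimate for the degree of nonholonomy~\cite[Theorems~5 and~7]{Gab}. Inserting that estimate for $k$, and replacing the minors by the sum of their squares, gives $2^{O(n^3)}q^{O(n^2)}$. A better estimate of the same kind would still leave a quadratic exponent, because polynomial fields can have degree of nonholonomy as large as $q^{d-1}$.

\begin{theorem}\label{thm:sharp}
Let $\sigma\in\Aquad0$ and $m\ge2$. There are constants $c,C,d_0>0$, depending only on $m$, such that for all $d\ge d_0$ and $k\ge4$,
\[
T^{cd}\ \le\ \mathsf H_m(d,k)\ \le\ T^{Cd},
\qquad T:=\min\{d,\ k+m^{2k}/d\}.
\]
\end{theorem}

Up to depth $\frac12\log_md$, the count is $k^{\Theta(d)}$, which is at most $(\log d)^{O(d)}$. For any fixed $\varepsilon>0$, it is $d^{\Theta(d)}$ at all depths beyond $(\frac12+\varepsilon)\log_md$.

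Our upper bounds concern $b_0$ only. We do not know whether Theorem~\ref{thm:upper} holds for the total Betti number, or whether its factor $2^{R(R-1)/2}$ is needed for general weights.

\section{Proof of main results}

\subsection{Mathematical Preliminaries}\label{sec:prelim}

Analytic functions $f_1,\dots,f_R$ on $\R^d$ form a \emph{Pfaffian chain of degree $\alpha$} if each $\partial_pf_l$ is a polynomial $P_{l,p}(z,f_1,\dots,f_l)$ of degree at most $\alpha$. A polynomial of degree at most $\beta$ in $(z,f)$ is \emph{Pfaffian of degree $\beta$}. We use Khovanskii's bound in a slightly weakened form.

\begin{theorem}[\cite{Kh}]\label{thm:kh}
A system of $a$ Pfaffian equations of degree $D\ge1$ on $\R^a$, with a common chain of length $R$ and degree $\alpha$, has at most $2^{R(R-1)/2}D^a(R\alpha+aD)^R$ nondegenerate solutions.
\end{theorem}

Let $\mathfrak f=\bigoplus_l\mathfrak f_l$ be the real free Lie algebra on $e_1,\dots,e_m$, with $m\ge2$. Then $\Delta^k(z)$ is the image of the evaluation map $\mathfrak f_{\le k}\to\R^d$ at $z$. Witt's formula gives
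\begin{equation}\label{eq:witt}
\dim\mathfrak f_k\ge m^k/(2k),\qquad \dim\mathfrak f_{\le k}\le2m^k.
\end{equation}

Let $\mathcal P$ be the space of complex polynomials of degree less than $M$. The nonzero elements of a subspace $P\in\Gr(j,\mathcal P)$ have $j$ different orders of vanishing $o_1<\dots<o_j$ at a point $x$. For a partition $\pi$ inside the $j\times(M-j)$ rectangle, the conditions $o_l\ge l-1+\pi_{j+1-l}$ define the \emph{Schubert variety} $\Omega_\pi(x)$. The corresponding equalities define its \emph{cell}. Write $L_\pi$ for the irreducible $GL_j$-module of highest weight $\pi$.

\begin{theorem}[{\cite{MTV1}, \cite[Corollary~6.3]{MTV2}}]\label{thm:mtv}
Let $x_1,\dots,x_t$ be distinct real numbers, and suppose that $\sum_i|\pi^i|=j(M-j)$. Every point of $\bigcap_i\Omega_{\pi^i}(x_i)$ is real and lies in all the cells, which meet transversally there. The number of points is the multiplicity of $\det^{M-j}$ in $\bigotimes_iL_{\pi^i}$.
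\end{theorem}

Finally, let $J\ne0$ be an ideal of $A=\C[x_1,\dots,x_n]$. Let $v$ be a discrete valuation of the fraction field, with $v\ge0$ on $A$ and $v(J):=\min_Jv>0$. Choose $g\in J$ with $v(g)=v(J)$. Let $\kappa(J)$ be the subfield of the residue field generated by the residues of $A$ and of $J/g$. It does not depend on $g$.

\begin{definition}
We call $v$ a \emph{Rees valuation} of $J$ if $\kappa(J)$ has transcendence degree $n-1$ over $\C$. Its \emph{center} is the zero set of the prime ideal $\{f\in A:v(f)>0\}$.
\end{definition}

Up to scaling, these are the finitely many valuations given by the components of the divisor of $J$ on the normalized blow-up of $J$. In particular, the valuation ring is a localization of the normalization of $A[J/g]$. Every irreducible component of the zero set of $J$ is a center, and there may be further, embedded, centers. See~\cite[Chapter~10]{HS} and~\cite{EL}.

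\subsection{Main proofs}

We take the lower bounds first. The Vandermonde structure used in the next proof is due to Tabuada and Gharesifard~\cite{TG}, who used it to prove ensemble controllability.

\begin{proof}[Proof of Proposition~\ref{prop:simple}]
Use coordinates $(x,y)\in\R^N\times\R^N$, and put $s_i=(h+1)x_i$ for $i\le a$. For $1\le l\le h$, put $s_{a+l}=l+x_{a+l}/2$ if $V$ is the cube, and $s_{a+l}=l+x_{a+1}$ if $V=\R^d$. In both cases $s_{a+1},\dots,s_{a+h}$ are distinct throughout $V$. Let $X_1$ be a constant field in the $x$-directions with $X_1s_i=1$ for all $i$, and let $X_2=\sum_i\sigma(s_i)\partial_{y_i}$.

Fields of the form $\sum_ig_i(x)\partial_{y_i}$ commute. Hence $\dim\Delta^k-1$ is the rank of the matrix $(\sigma^{(l)}(s_i))_{i\le N,\,0\le l<k}$. If the $s_i$ take at most $h$ values, this rank is at most $h$. By \eqref{eq:riccati} and induction, $\zeta^{(l+1)}=\zeta'\,p_l(\zeta)$ with $p_l$ a polynomial of degree exactly $l$. Since $\zeta$ is injective and $\zeta'\ne0$, any $h+1$ distinct values of the $s_i$ give a nonzero Vandermonde minor in the columns $r+1,\dots,r+h+1$.

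Thus $\locus k{h+1}$ is the set where each of $s_1,\dots,s_a$ equals one of $s_{a+1},\dots,s_{a+h}$. It is a disjoint union of $h^a$ nonempty convex sets, each closed in $V$.
\end{proof}

For Theorem~\ref{thm:lower} we need a source of many real solutions. Consider a real square matrix $\mathcal M(\lambda)$ in which $j^2$ entries are independent unknowns $\lambda$ and the others are prescribed. A \emph{regular completion} is a real $\lambda$ at which $\mathcal M$ has corank $j$ and its derivative induces an isomorphism
\[
\R^{j^2}\longrightarrow\operatorname{Hom}(\ker\mathcal M,\operatorname{coker}\mathcal M).
\]
Equivalently, $\lambda$ is a nondegenerate zero of the $j\times j$ Schur complement that locally defines the condition of corank at least $j$.

\begin{lemma}\label{lem:completion}
If $16\le s\le\sqrt j$ and $w\ge36sj$, then some $w\times w$ matrix with $j^2$ unknown entries has at least $(s/16)^{j^2}$ regular completions.
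\end{lemma}

\begin{proof}
Put
\[
p=\lceil j/s^2\rceil,\qquad b=\lfloor6\sqrt{jp}\rfloor,\qquad t=\lceil(2j-1)/p\rceil,\qquad M=tb.
\]
Then $s^2/2\le j/p\le s^2$ and $j/p\le t\le3j/p$. It follows that $b\le j$ and $2j\le M\le18sj$. We first find a large Littlewood--Richardson coefficient with small shapes, by a pigeonhole argument in the spirit of~\cite{PPY}.

\begin{sublemma}
There are partitions $\nu^1,\dots,\nu^t$ inside the $b\times b$ square, of total size $j^2$, such that $\det^j$ has multiplicity $K\ge(s/16)^{j^2}$ in $\bigotimes_iL_{\nu^i}$.
\end{sublemma}

\noindent{\bf Proof of Sublemma.}
Fill the antidiagonals of the $j\times j$ square successively with $1,\dots,j^2$, choosing the order within each antidiagonal uniformly and independently. Every outcome is a standard tableau. Using $l!\ge(l/e)^l$ and the convexity of $l\log l$, there are at least $(j/2e)^{j^2}$ outcomes.

Group the antidiagonals into $t$ nonempty bands of at most $p$ consecutive ones. Band $i$ is a skew tableau with $n_i\le pj$ cells. Let $\nu^i$ be the shape of its rectification. The width and height of $\nu^i$ are the lengths of the longest increasing and decreasing subsequences of the row reading word of the band~\cite[Chapter~3]{Fu}.

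The cells of an increasing subsequence lie in strictly increasing columns and on weakly increasing antidiagonals. So a subsequence of length $l=b+1$ is determined by its columns and by the numbers $l_1,\dots,l_p$ of its cells on each antidiagonal. The expected number of such subsequences is at most
\[
\binom jl\sum_{l_1+\dots+l_p=l}\frac1{l_1!\cdots l_p!}
=\binom jl\frac{p^l}{l!}\le\Big(\frac{e^2jp}{l^2}\Big)^l\le\frac14 .
\]
The same count, with rows in place of columns, applies to decreasing subsequences. The bands are independent, so all the $\nu^i$ fit in the $b\times b$ square with probability at least $2^{-t}$. There are at most $\prod_i2^{n_i-1}=2^{j^2-t}$ tuples of shapes. Hence one tuple that fits arises from at least $(j/4e)^{j^2}$ tableaux.

Let $f^\nu$ count the standard tableaux of shape $\nu$. By the Littlewood--Richardson rule~\cite[Chapter~5]{Fu}, exactly $K\prod_if^{\nu^i}$ standard tableaux of the square have successive blocks of entries that rectify to the shapes $\nu^i$. Since $f^{\nu^i}\le\sqrt{n_i!}\le(pj)^{n_i/2}$, we obtain
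\[
K\ge\big(\sqrt{j/p}\,/4e\big)^{j^2}\ge(s/16)^{j^2}.
\]
This proves the sublemma.\hfill$\bullet$
\smallskip

Define $\pi^i_{j+1-l}=b-\nu^i_l$ for $1\le l\le j$. Then $L_{\pi^i}=L_{\nu^i}^*\otimes\det^b$ and $\sum_i|\pi^i|=j(M-j)$. Fix distinct reals $x_1,\dots,x_t$. By Theorem~\ref{thm:mtv}, the intersection $\Omega=\bigcap_i\Omega_{\pi^i}(x_i)$ consists of $K$ real transversal points.

The orders prescribed at $x_i$ are $o_l=l-1+b-\nu^i_l$. The first $b$ of them form a set $O_i\subset\{0,\dots,2b-1\}$, and the others are $2b,2b+1,\dots$. Write $f_{i,h}$ for the $h$th Taylor coefficient of $f\in\mathcal P$ at $x_i$, and consider the $M$ equations
\begin{equation}\label{eq:jets}
f_{i,h}=\sum_{o\in O_i,\ o<h}\lambda_{i,h,o}\,f_{i,o},
\qquad 0\le h<2b,\quad h\notin O_i .
\end{equation}
Exactly $\nu^i_l$ of these values of $h$ exceed $o_l$, so there are $j^2$ unknowns $\lambda$. The map $f\mapsto(f_{i,h})_{i\le t,\,h<2b}$ embeds $\mathcal P$ in $\C^{2M}$, and its image is cut out by $M$ real linear equations. Together with \eqref{eq:jets}, these form a $2M\times2M$ matrix $\mathcal M(\lambda)$ in which each unknown is one entry.

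Each $P\in\Omega$ lies in the cells, so by row reduction it satisfies \eqref{eq:jets} for a unique $\lambda(P)$, which is real. Conversely, a solution of \eqref{eq:jets} whose order at $x_i$ is less than $2b$ has its order in $O_i$. Hence every $j$-dimensional subspace of $\ker\mathcal M(\lambda)$ belongs to $\Omega$. Since $\Omega$ is finite, $\ker\mathcal M(\lambda(P))=P$. In particular, the $K$ points $\lambda(P)$ are distinct.

To prove regularity, suppose that a variation $\dot\lambda$ induces the zero map from kernel to cokernel. Then there is a tangent vector $\dot P$ to $\Gr(j,\mathcal P)$ such that $(\dot P,\dot\lambda)$ satisfies \eqref{eq:jets} to first order. Fix $i$. Each subspace near $P$ has a unique basis $f^1,\dots,f^j$ with $f^l_{i,o_{l'}}=\delta_{ll'}$, and the remaining Taylor coefficients at $x_i$ are local coordinates on the Grassmannian. In these coordinates \eqref{eq:jets} reads
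\[
f^l_{i,h}=0\quad(h<o_l),\qquad f^l_{i,h}=\lambda_{i,h,o_l}\quad(h>o_l).
\]
The first group of equations defines the $i$th cell. So $\dot P$ is tangent to every cell, and $\dot P=0$ by transversality. The second group then gives $\dot\lambda=0$. Finally, pad $\mathcal M$ with an identity block of size $w-2M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $s\ge16$. Put $w=\dim\mathfrak f_k$ and $\mu=\dim\mathfrak f_{\le k}$. By \eqref{eq:witt} and Lemma~\ref{lem:completion}, some $w\times w$ matrix $\mathcal M(\lambda)$ has $K\ge(s/16)^{j^2}$ regular completions. It suffices to work in dimension $\mu+j^2$. We take $\rho=\mu-j$.

\emph{Step 1: a polynomial model.}
Let $\mathfrak g=\mathfrak f/\mathfrak f_{\ge k}$. For $Y\in\mathfrak f_l$, define an affine vector field on $\mathfrak g$ by
\[
U_Y(\xi)=lY+[\xi,Y].
\]
The Jacobi identity gives $[U_Y,U_{Y'}]=U_{[Y,Y']}$. This is the usual affine action of a graded Lie algebra; see~\cite{Sch}. Write $U_i=U_{e_i}$.

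Given $\phi=(\phi^1,\dots,\phi^m)\in(\mathfrak g^*)^m$, consider the fields $U_i+\phi^i(\xi)\partial_y$ on $\mathfrak g\times\R$. The $\partial_y$-components of their brackets of length $k$, at $\xi=0$, define a functional $\mathcal T(\phi)\in\mathfrak f_k^*$. The map $\mathcal T$ is linear, since no coefficient depends on $y$. It is also onto. Indeed, let $v\in\mathfrak f_k^*$ and take $\phi^i(\xi)=v([\xi^{(k-1)},e_i])$, where $\xi^{(k-1)}$ is the part of degree $k-1$. The resulting fields are projections of the analogous affine fields on $\mathfrak f/\mathfrak f_{>k}$, so $\mathcal T(\phi)=kv$.

We can therefore choose a basis $v_1,\dots,v_w$ of $\mathfrak f_k^*$ in which $v_c$ is the image of a tuple with one nonzero entry $\phi_c$, in position $i(c)$. On $\mathfrak g\times\R^w\times\R^{j^2}$, with coordinates $(\xi,y,\lambda)$, set
\[
X_i^0=U_i(\xi)+\sum_{c:\,i(c)=i}\ \sum_{a=1}^w\mathcal M_{ac}(\lambda)\,\phi_c(\xi)\,\partial_{y_a}.
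\]
The $\lambda$-components of all brackets vanish, so evaluation on $\mathfrak f_{\le k}$ is a $\mu\times\mu$ matrix. At $\xi=0$ it is block triangular. One diagonal block is the invertible map $Y\mapsto lY$ on $\mathfrak f_{<k}$, and the other is $\mathcal M(\lambda)$. Thus, near each regular completion, the condition of rank at most $\rho$ is given by $j^2$ equations whose Jacobian in $\lambda$ is invertible.

\emph{Step 2: one neuron for each coordinate.}
Choose $t_0$ with $\sigma'(t_0)\sigma''(t_0)\ne0$, and a bounded open interval $I\ni t_0$ on which $\sigma''\ne0$. For each unknown position $(a,c)$, write
\[
\lambda_{ac}=\gamma\big(\sigma'(x_{ac})-\sigma'(t_0)\big),\qquad x_{ac}\in I.
\]
Take $\gamma$ so large that the $K$ completions correspond to points $x^1,\dots,x^K$ of $I^{j^2}$. Fix a homogeneous basis of $\mathfrak g$ starting with $e_1,\dots,e_m$. Let $S_\epsilon$ act on each coordinate of $\xi$ by
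\[
S_\epsilon(t)=\frac{\sigma(t_0+\epsilon t)-\sigma(t_0)}{\epsilon\,\sigma'(t_0)}.
\]
In the coordinates $(\xi,y,x)$, define
\[
X_i^\epsilon=U_i(S_\epsilon\xi)+\sum_{c:\,i(c)=i}\ \sum_aG_{ac}\,\partial_{y_a},
\]
where $G_{ac}=\mathcal M_{ac}\,\phi_c(S_\epsilon\xi)$ at prescribed positions, and
\[
G_{ac}=\frac\gamma\epsilon\,\sigma\big(x_{ac}+\epsilon\phi_c(\xi)\big)-\gamma\,\sigma'(t_0)\,\phi_c(S_\epsilon\xi)
\]
at unknown positions. Put $u_{ac}=x_{ac}+\epsilon\phi_c(\xi)$. In the coordinates $(\xi,y,u)$, every coefficient is an affine combination of the functions $\sigma(t_0+\epsilon\xi_p)$ and $\sigma(u_{ac})$. This includes the new coefficients $X_i^\epsilon u_{ac}=\epsilon\phi_c(U_i(S_\epsilon\xi))$. On any bounded box in these coordinates, the fields therefore rescale to a Hopfield system.

\emph{Step 3: passing to the limit.}
We have $X_i^\epsilon x_{ac}=0$, and $X_i^\epsilon\xi_{i'}=\delta_{ii'}$ for $i'\le m$. To compute ranks, replace $y_a$ by
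\[
y_a-\frac\gamma\epsilon\sum_{c:\,(a,c)\text{ unknown}}\sigma(x_{ac})\,\xi_{i(c)}.
\]
This diffeomorphism subtracts $\gamma\sigma(x_{ac})/\epsilon$ from $G_{ac}$ at each unknown position. The resulting fields do not depend on $y$. As $\epsilon\to0$ they converge to $X_i^0$, locally uniformly with all derivatives.

By Step~1 and the implicit function theorem, there are disjoint closed balls $B_h\subset I^{j^2}$ around the points $x^h$, and a $\delta>0$, with the following property. For all small $\epsilon$ and all $|\xi|_\infty<\delta$, the rank condition has exactly one solution $x\in B_h$, and that solution is interior. Take
\[
V=\{|\xi|_\infty<\delta,\ |y|_\infty<1,\ u\in I^{j^2}\}.
\]
The $K$ sets $\locus k\rho\cap\{x\in B_h\}$ are disjoint, and each is open and closed in $\locus k\rho$. Each contains a point with $\xi=0$, where $u=x$. Hence $b_0(\locus k\rho)\ge K$.
\end{proof}

We turn to the upper bounds. The next lemma is where the bracket depth disappears.

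\begin{lemma}\label{lem:stable}
Let $Y_1,\dots,Y_m$ be polynomial vector fields on $\C^n$. Let $I_l$ be the ideal generated by the $(\rho+1)$-minors of their brackets of length at most $l$, and suppose that $I=\bigcup_lI_l\ne0$. Then every Rees valuation of $I$ is a Rees valuation of $I_{2n}$.
\end{lemma}

\begin{proof}
Write $\omega_S(U_0,\dots,U_\rho)$ for the minor with row set $S$. Taking the Lie derivative of the constant form $\omega_S$ gives
\begin{equation}\label{eq:lie}
\begin{split}
Y_i\big(\omega_S(U_0,\dots,U_\rho)\big)={}&\sum_a\omega_S(U_0,\dots,[Y_i,U_a],\dots,U_\rho)\\
&+\sum_{S'}h_{i,S,S'}\,\omega_{S'}(U_0,\dots,U_\rho),
\end{split}
\end{equation}
with polynomials $h_{i,S,S'}$. Hence $Y_iI_l\subset I_{l+1}$.

Let $v$ be a Rees valuation of $I$, with valuation ring $\mathcal O$, maximal ideal $\mathfrak m$ and residue field $\kappa$. Choose $g\in I$ with $v(g)=v(I)$. Each $Y_i$ preserves $A[I/g]$. By Seidenberg's theorem~\cite{Se}, a derivation of a Noetherian domain containing $\mathbb Q$ preserves its normalization. So $Y_i$ preserves $\mathcal O$. Write $g$ as a unit times a positive power of a uniformizer. Since $Y_ig\in g\mathcal O$, logarithmic differentiation shows that $Y_i$ preserves $\mathfrak m$. It therefore acts on $\kappa$.

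Let $\mathcal L\subset\mathcal O^n$ be the $\mathcal O$-span of all brackets. It is free of rank at most $n$. Put
\[
\mathcal N=\{U\in\mathcal L:\ \omega_S(U,\mathcal L,\dots,\mathcal L)\subset g\mathfrak m\ \text{ for all }S\}.
\]
This submodule contains $\mathfrak m\mathcal L$, and by \eqref{eq:lie} it is stable under $[Y_i,\cdot\,]$. Thus $E=\mathcal L/\mathcal N$ is a $\kappa$-vector space of dimension at most $n$, on which the $[Y_i,\cdot\,]$ act according to the Leibniz rule. The residues $\bar\omega_S$ of $\omega_S/g$ are alternating forms on $E$. They are not all zero, and their common kernel is zero.

The span in $E$ of the brackets of length at most $l$ grows strictly with $l$ until it is stable under all $[Y_i,\cdot\,]$, at which point it is $E$. So $E$ has a basis $B_1,\dots,B_p$ of brackets of length at most $n$. Some minor of the $B_a$ has value $v(I)$, and we may take it to be $g$. In particular, $g\in I_n$.

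For $l\ge n$, let $\kappa_l$ be the algebraic closure of $\kappa(I_l)$ in $\kappa$. The quotient rule, followed by differentiation of minimal polynomials, gives $Y_i\kappa_l\subset\kappa_{l+1}$. All transcendence degrees are at most $n-1$. Hence $\kappa_l=\kappa_{l+1}$ for some $l$ with $n+1\le l\le2n$, and this field is stable under every $Y_i$.

Let $U$ be a bracket of length at most $n+1$. Its coordinates $c_a$ in $E$ are the unique solution of the linear system
\[
\sum_ac_a\,\bar\omega_S(B_a,B_{a_1},\dots,B_{a_\rho})=\bar\omega_S(U,B_{a_1},\dots,B_{a_\rho}),
\]
taken over all $S$ and $a_1,\dots,a_\rho$. The system is defined over $\kappa_l$, so $c_a\in\kappa_l$. Therefore the $\kappa_l$-span of the $B_a$ contains the $Y_i$ and is stable under $[Y_i,\cdot\,]$. It thus contains every bracket. By multilinearity, $\kappa(I)\subset\kappa_l$. So $\kappa(I_{2n})$ has transcendence degree $n-1$.
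\end{proof}

Lemma~\ref{lem:stable} concerns the full Lie algebra. To reach finite depths, we record bracket length with an extra variable $\tau$. This weights the minors as in the volume estimates of~\cite{NSW}.

\begin{lemma}\label{lem:finite}
Let $\hat X_1,\dots,\hat X_m$ be polynomial fields on $\C^{n-1}$, and let $W\ne\C^{n-1}$ be an irreducible component of their complex locus $\hat{\mathcal Z}_{k,\rho}$. Let $I$ be the ideal of Lemma~\ref{lem:stable} for the fields $Y_i=\tau\hat X_i$ on $\C^{n-1}\times\C$. Then $W\times\C$ or $W\times\{0\}$ is the center of a Rees valuation of $I$.
\end{lemma}

\begin{proof}
Define the \emph{weight} of a minor of brackets of the $\hat X_i$ to be the sum of the lengths of its $\rho+1$ columns. Then $I$ is generated by the products $\tau^hf$, where $f$ is a minor of weight $h$. If all minors vanish on $W$, then $W\times\C$ is a component of the zero set of $I$, and we are done.

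Otherwise, let $u$ be a minor that does not vanish identically on $W$ and has the least possible weight $Q$. One of its columns has length greater than $k$. At a point outside $\hat{\mathcal Z}_{k,\rho}$ where $u\ne0$, that column can be exchanged for a bracket of length at most $k$ without losing linear independence. So some minor of weight less than $Q$ is nonzero there. It follows that $W$ is an irreducible component of the zero set of
\[
\mathfrak a=\big(f^{Q!/(Q-h)}:\ f\text{ a minor of weight }h<Q\big).
\]
Choose a Rees valuation $v_0$ of $\mathfrak a$ with center $W$, and $g_0\in\mathfrak a$ with $v_0(g_0)=v_0(\mathfrak a)$. Define the Gauss extension
\[
v\Big(\sum_hc_h\tau^h\Big)=\min_h\big\{Q!\,v_0(c_h)+h\,v_0(\mathfrak a)\big\}.
\]
Its center is $W\times\{0\}$. Every generator of $I$ has value at least $Qv(\tau)$, with equality for $g=\tau^Qu$.

For a minor $f$ of weight $h<Q$, the field $\kappa(I)$ contains the residue of $u\tau^hf/g=f/\tau^{Q-h}$. It therefore contains the residues of $\mathfrak a/\tau^{Q!}$. In particular, it contains $\kappa(\mathfrak a)$, which has transcendence degree $n-2$. It also contains the residue of $g_0/\tau^{Q!}$, which by the definition of $v$ is transcendental over the residue field of $v_0$. Hence $v$ is a Rees valuation of $I$.
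\end{proof}

We count real components through local minima. Let $\theta_V(z)=|z|^2$ if $V=\R^d$, and let $\theta_V(z)=-\sum_p\log\big((z_p-z_p^-)(z_p^+-z_p)\big)$ if $V=\prod_p(z_p^-,z_p^+)$. On $\R^a\times V$, the function $\theta(x,z)=|x|^2+\theta_V(z)$ has compact sublevel sets.

\begin{lemma}\label{lem:minima}
Let $\Phi\ge0$ be continuous on a closed subset $F$ of $\R^a\times V$, and suppose that its zero set has at least $K$ components. If $\delta>0$ is small, and the linear function $\ell$ is small in terms of $\delta$, then $\Psi=\Phi+\delta\theta+\ell$ has at least $K$ local minima on $F$.
\end{lemma}

\begin{proof}
Split the zero set into $K$ disjoint nonempty closed sets, with disjoint open neighborhoods $O_h$ in $F$. Pick a zero $p_h\in O_h$ for each $h$, and a number $\Theta>\max_h\theta(p_h)$. The set $O_h\cap\{\theta<\Theta\}$ is relatively compact. Its boundary lies in the union of $\{\theta=\Theta\}$ and a compact set on which $\Phi>0$. For small $\delta$, the function $\Phi+\delta\theta$ is thus smaller at $p_h$ than anywhere on that boundary. This persists on adding a small $\ell$, and gives an interior minimum.
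\end{proof}

We have no low-degree equations for a center. The next lemma replaces them by a smooth approximation of low degree.

\begin{lemma}\label{lem:count}
Let $f=(f_1,\dots,f_R)$ be a Pfaffian chain of degree $\alpha$ on $\R^d$. Put $n=d+R+1$ and $\Gamma(z)=(z,f(z),0)\in\C^n$. Let $J\ne0$ be an ideal generated in degree at most $D$, where $D\ge\alpha+3$. Then
\[
\sum_Wb_0\big(V\cap\Gamma^{-1}(W)\big)\ \le\ 2^{R(R-1)/2}D^{5n}(6nD)^n,
\]
where $W$ runs over the centers of the Rees valuations of $J$.
\end{lemma}

\begin{proof}
Fix $c\in\{1,\dots,n\}$ and consider the centers of codimension $c$.

\emph{Step 1: approximation.}
Let $\pi$ be the normalized blow-up of $J$. For each $W$, choose a component $E_W$ of the divisor of $J$ that maps onto $W$. Let $F_1,\dots,F_c$ be generic linear combinations of the generators. Then $F_1$ generates $J$ at the generic point of each $E_W$. By the definition of a Rees valuation, the map
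\[
(\pi,F_2/F_1,\dots,F_c/F_1):E_W\dashrightarrow W\times\C^{c-1}
\]
is dominant. The dimensions agree, so it is a local isomorphism at general points.

Fix a generic $\gamma=(\gamma_2,\dots,\gamma_c)$, and put $\gamma_1=1$. There are pairwise disjoint, smooth, dense Zariski open sets $W^\circ\subset W$ such that $(x,\gamma)$ is the image of such a general point whenever $x\in W^\circ$. Near that point, the blow-up has holomorphic coordinates $(u,x',\eta)$ in which
\[
E_W=\{u=0\},\qquad F_1=u^a,\qquad F_i=u^a\eta_i\quad(i\ge2).
\]
Here $a\ge1$, and $\pi(0,x',\eta)$ is the point of $W$ with local coordinates $x'$. The map $\pi$ is a local isomorphism where $u\ne0$. For small $\epsilon>0$, the map $x'\mapsto\pi(\epsilon^{1/a},x',\gamma)$ therefore parametrizes an open piece of
\[
H_\epsilon=\{F_i=\epsilon\gamma_i,\ 1\le i\le c\},
\]
on which the $dF_i$ are independent. As $\epsilon\to0$, it converges with all derivatives to a parametrization of $W$ near $x$.

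\emph{Step 2: the minima lie over $W^\circ$.}
Choose integers $K_W\le b_0(V\cap\Gamma^{-1}(W))$. Apply Lemma~\ref{lem:minima} on each $W\times V$ to $\Phi(x,z)=|x-\Gamma(z)|^2$, using the same $\delta$ and $\ell$ for all $W$. Then $\Psi$ has at least $K_W$ local minima on $W\times V$.

At a local minimum, $\nabla_z\Psi=0$, and $\chi=\nabla_x\Psi$ has nonnegative real inner product with every vector of the tangent cone $C_xW$. This is a complex algebraic cone of dimension $n-c$~\cite[\S8]{Ch}, so $\chi\perp C_xW$. The semialgebraic set
\[
\{(x,\chi):\ x\in W\setminus W^\circ,\ \chi\perp C_xW\}
\]
has real dimension at most $2(n-c-1)+2c<2n$. Also, $\ell\in\R^{2n+d}$ is a smooth function of $(x,\chi,z)$. Hence, for almost every $\ell$, all local minima lie in $W^\circ\times V$. By Sard's theorem, they are also nondegenerate for almost every $\ell$.

\emph{Step 3: counting.}
By Step~1, these minima persist as $\sum_WK_W$ distinct nondegenerate critical points of $\Psi$ on $H_\epsilon\times V$, for small $\epsilon$. Each gives a nondegenerate solution of the real Lagrange multiplier system, which has $2n+2c+d\le5n$ equations and unknowns. After clearing the quadratic denominators coming from $\theta_V$, the equations are Pfaffian of degree at most $D$. Theorem~\ref{thm:kh} gives
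\[
\sum_WK_W\le2^{R(R-1)/2}D^{5n}(6nD)^R.
\]
Summing over the $n$ values of $c$, and using $R<n$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\rho<d$. Write $X_{i,p}=Q_{i,p}(z,f(z))$, and lift the fields to $\C^{d+R}$ by
\[
\hat X_i=\sum_pQ_{i,p}(z,y)\Big(\partial_{z_p}+\sum_lP_{l,p}(z,y)\,\partial_{y_l}\Big).
\]
These polynomial fields have degree at most $q$. They are tangent to the graph of $f$ and restrict there to the $X_i$. So $\locus k\rho$ is the set of $z\in V$ with $(z,f(z))\in\hat{\mathcal Z}_{k,\rho}$. If $\hat{\mathcal Z}_{k,\rho}$ is the whole space, then $\locus k\rho=V$ is connected.

Otherwise, Lemmas~\ref{lem:finite} and~\ref{lem:stable} show that $\locus k\rho$ is a union of sets $V\cap\Gamma^{-1}(W)$, where each $W$ is the center of a Rees valuation of the ideal $I_{2n}$ of the fields $\tau\hat X_i$. A bracket of length $l$ of these fields has degree at most $lq+1$. Thus $I_{2n}$ is generated in degree at most $n(2nq+1)\le D:=3n^2q$. Since $D\le(2nq)^2$ and $6nD\le(2nq)^4$, Lemma~\ref{lem:count} gives the result.
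\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bound.}
Since $r=0$, the substitution $y=\Sigma(W^{(1)}z+b^{(1)})$ turns a Hopfield system into cubic polynomial fields on a box. If $m^k>d$, then $T=d$, and Theorem~\ref{thm:upper} gives $\mathsf H_m(d,k)\le(6d+6)^{14(d+1)}$.

Suppose that $m^k\le d$. The evaluation matrix has $\mu\le2m^k$ columns, with entries of degree at most $2k+1$. We may assume $\rho<\mu$. The rank is at most $\rho$ exactly when the columns can be split into blocks $A'$ and $A''$, with $\rho$ columns in $A'$, so that $A''=A'\Lambda$ for some matrix $\Lambda$. There are at most $2^\mu\le4^d$ splittings, and $\Lambda$ has $g=\rho(\mu-\rho)\le m^{2k}$ entries.

For each splitting, apply Lemma~\ref{lem:minima} to $\Phi(\Lambda,y)=\|A''-A'\Lambda\|^2$, with $\ell$ generic so that all critical points are nondegenerate. After clearing denominators, these points satisfy $d$ equations of bidegree at most $(4k+3,2)$ in $(y,\Lambda)$, and $g$ equations of bidegree at most $(4k+3,1)$. The bihomogeneous B\'ezout bound is $\binom{d+g}{d}(8k+6)^d$. Projection to $y$ does not increase $b_0$, and the same estimate holds at every smaller depth. Hence
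\[
\mathsf H_m(d,k)\le\big(4e\,(1+m^{2k}/d)(8k+6)\big)^d.
\]
In this range $k+m^{2k}/d\le2T$, so the right side is at most $T^{Cd}$.

\emph{Lower bound.}
Write $\mathsf H=\mathsf H_m(d,k)$, $T_1=\min\{d,k\}$ and $T_2=\min\{d,m^{2k}/d\}$, so that $T\le T_1+T_2$. Proposition~\ref{prop:simple}, with $a=\lfloor d/4\rfloor$ and $h=\min\{k-2,a\}$, gives
\begin{equation}\label{eq:T1}
\log\mathsf H\ge c_1\,d\log T_1.
\end{equation}
This suffices if $T_2\le T_1$. Otherwise, apply Theorem~\ref{thm:lower} with $j=\lfloor\sqrt{d/2}\rfloor$, at depth $k'=\min\{k,\lfloor\log_m(d/4)\rfloor\}$. We have $k'\le T_1$ and $m^{k'}/\sqrt d\ge\sqrt{T_2}/(4m)$. Thus $s/16\ge T_2^{1/4}/(C_1T_1)$, with $C_1$ depending only on $m$, and
\[
\log\mathsf H\ \ge\ \tfrac14\,j^2\log T_2-j^2\log(C_1T_1).
\]
By \eqref{eq:T1} and $T_1\ge4$, the subtracted term is at most a constant times $\log\mathsf H$. Therefore $\log\mathsf H\ge c_2\,d\log T_2\ge c\,d\log T$.
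\end{proof}

\end{document}
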